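# Sharp mixing rates in the central limit theorem for arrays of random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorems (CLTs) of Bolthausen and of Jenish and Prucha restrict three kinds of spatial dependence: between two sites, among four sites, and between one site and all distant sites. We keep the usual moment and two-site conditions, together with a variance and negligibility condition, and weaken the other two restrictions. For nonstationary arrays on irregular lattices in $\mathbb R^d$, the rate $\bar\alpha_{1,\infty}(m)=o(m^{-d})$ suffices provided $\bar\alpha_{2,2}(m)\to0$, however slowly. If the four-site coefficients are $O(m^{-\beta})$ and $\bar\alpha_{1,\infty}(m)=O(m^{-\gamma})$, with $\beta,\gamma>0$, then the CLT with standard normalization is guaranteed exactly when $\gamma>\min\{d,\max\{d/2,(3d-\beta)/2\}\}$. For $\varphi$-mixing arrays with $\bar\alpha_{2,2}(m)\to0$, the condition $\sum m^{d/2-1}\bar\varphi_{1,\infty}(m)<\infty$ suffices, and no monotone rate violating it does.

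## 1 Introduction

Asymptotic normality of spatial estimators is often derived from the CLT of Jenish and Prucha (2009), which extends that of Bolthausen (1982) to nonstationary triangular arrays on irregular lattices. Besides a condition linking two-site dependence to the tails of the variables, its $\alpha$-mixing version assumes

$$\sum_{m\ge1} m^{d-1}\bar\alpha_{k,l}(m)<\infty\quad(k+l\le4),\qquad \bar\alpha_{1,\infty}(m)=O(m^{-d-\varepsilon}).\tag{1}$$

Here $\bar\alpha_{k,l}(m)$ measures the dependence between $k$ sites and $l$ sites at distance at least $m$. The $\varphi$-mixing version assumes (1) with $\varphi$ in place of $\alpha$.

This paper asks how much of (1) is needed. Under the moment, two-site and variance conditions of Section 3, all of which follow from those of Jenish and Prucha, we prove the following.

1. The four-site series can be dropped. It is enough that $\bar\alpha_{2,2}(m)\to0$ and $\bar\alpha_{1,\infty}(m)=o(m^{-d})$. The $o$ cannot be replaced by $O$.
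2. Faster four-site decay permits slower decay of $\bar\alpha_{1,\infty}$, down to any exponent above $d/2$. We find the exact set of admissible pairs of exponents.
3. Under $\varphi$-mixing it is enough that $\bar\alpha_{2,2}(m)\to0$ and $\sum m^{d/2-1}\bar\varphi_{1,\infty}(m)<\infty$. With the other assumptions unchanged, this series condition is exact for arrays.

For stationary fields, Bolthausen (1982) allows the rate $o(m^{-d})$ but needs the four-site series. Dedecker (1998) does without that series, but his mixing criterion needs $\sum m^{d-1}\bar\alpha_{1,\infty}(m)<\infty$. We need neither series. To our knowledge, the sufficiency statements in 1 and 2 are new even for bounded stationary fields on $\mathbb Z^d$.

Section 2 fixes notation. Section 3 states the CLT and compares it with earlier work, and Section 4 treats sharpness. The proofs are in the appendices.

## 2 Mixing Coefficients and Covariance Inequalities

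Let $\rho$ be the maximum-norm distance on $\mathbb R^d$, $d\ge1$.

**Assumption 1.** The lattice $D\subset\mathbb R^d$ satisfies $\rho(i,j)\ge1$ for distinct $i,j\in D$. The sample regions $D_n\subset D$ are finite and nonempty.

Let $\{Z_{i,n}:i\in D_n\}$ be real random variables, and let $\mathcal F_n(U)=\sigma(Z_{i,n}:i\in U)$. For $\sigma$-algebras $\mathcal A,\mathcal B$ put

$$\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \varphi(\mathcal A,\mathcal B)=\sup|P(A\mid B)-P(A)|,$$

with suprema over $A\in\mathcal A$ and $B\in\mathcal B$, $P(B)>0$. Note that $\alpha\le\varphi$.

**Definition 1.** For $r\ge1$,

$$\bar\alpha_{k,l}(r)=\sup_n\sup\{\alpha(\mathcal F_n(U),\mathcal F_n(V)):U,V\subset D_n,\ |U|\le k,\ |V|\le l,\ \rho(U,V)\ge r\},$$

and $\bar\varphi_{k,l}(r)$ is defined likewise. The four-site coefficient is $\bar\alpha_*=\max(\bar\alpha_{1,3},\bar\alpha_{2,2})$.

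**Definition 2.** For $0<u<1$ let $Q_X(u)=\inf\{x:P(|X|>x)\le u\}$. With $\bar\alpha_{1,1}(0)=1$, let $\alpha_{\rm inv}(u)$ be the largest integer $m\ge0$ such that $\bar\alpha_{1,1}(m)>u$.

We use the following known inequalities; see Bradley (2007, Vol. 1). Let $X$ be $\mathcal A$-measurable and $Y$ be $\mathcal B$-measurable, and write $\alpha=\alpha(\mathcal A,\mathcal B)$. If $|X|,|Y|\le1$, then

$$|\mathrm{Cov}(X,Y)|\le4\alpha,\quad \|E[X|\mathcal B]-EX\|_1\le4\alpha,\quad \|E[X|\mathcal B]-EX\|_\infty\le2\varphi(\mathcal A,\mathcal B).\tag{2}$$

For square integrable $X,Y$, the inequalities of Rio (1993) and Peligrad (1983) give

$$|\mathrm{Cov}(X,Y)|\le4\int_0^{\alpha}Q_XQ_Y\,du,\qquad |\mathrm{Cov}(X,Y)|\le2\sqrt{\varphi(\mathcal A,\mathcal B)\varphi(\mathcal B,\mathcal A)}\,\|X\|_2\|Y\|_2.\tag{3}$$

## 3 Central Limit Theorem

Suppose $EZ_{i,n}=0$, and put $S_n=\sum_{i\in D_n}Z_{i,n}$ and $\sigma_n^2=ES_n^2$. For positive scaling constants $c_{i,n}$ let

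$$s_n^2=\sum_{i\in D_n}c_{i,n}^2,\qquad M_n=\max_{i\in D_n}c_{i,n},\qquad Y^{(t)}_{i,n}=\frac{Z_{i,n}}{c_{i,n}}\mathbf 1(|Z_{i,n}|>tc_{i,n}).$$

**Assumption 2 (Uniform $L_2$ integrability).** $\lim_{t\to\infty}\sup_{n,i}E|Y_{i,n}^{(t)}|^2=0$.

Four-site dependence enters through

$$\kappa(m)=\min\Big\{m^d,\ 1+\sum_{r=1}^m r^{2d-1}\bar\alpha_*(r)\Big\}.$$

**Assumption 3 ($\alpha$-mixing).**

(a) $\sum_m m^{d-1}\bar\alpha_{1,1}(m)<\infty$ and $\lim_{t\to\infty}\sup_{n,i}\int_0^1\alpha_{\rm inv}^d(u)\,Q^2_{Y_{i,n}^{(t)}}(u)\,du=0$.

(b) $\bar\alpha_{2,2}(m)\to0$.

(c) For some $\delta>0$ we have $\liminf_{m\to\infty}\omega(m)=0$, where $m,r$ range over the integers and
$$\omega(m)=\kappa(m)^{1/2}\sup_{r\ge m}\,(r/m)^\delta\, r^{d/2}\,\bar\alpha_{1,\infty}(r).$$

**Assumption 4 ($\varphi$-mixing).**

(a) $\sum_m m^{d-1}\bar\varphi_{1,1}(m)<\infty$.

(b) $\bar\alpha_{2,2}(m)\to0$.

(c) $\sum_m m^{d/2-1}\bar\varphi_{1,\infty}(m)<\infty$.

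**Assumption 5.** $\liminf_n\sigma_n/s_n>0$ and $M_n/\sigma_n\to0$.

**Theorem 1.** *Let $\{Z_{i,n}\}$ be a zero-mean array satisfying Assumptions 1, 2 and 5, and either Assumption 3 or Assumption 4. Then*
$$\sigma_n^{-1}S_n\Rightarrow N(0,1).$$

Assumption 3(c) is easiest to use in the following forms.

**Corollary 1.** *Let a zero-mean array satisfy Assumptions 1, 2, 3(a) and 5. Then $\sigma_n^{-1}S_n\Rightarrow N(0,1)$ in each of these cases:*

(i) *$\bar\alpha_{2,2}(m)\to0$ and $\bar\alpha_{1,\infty}(m)=o(m^{-d})$;*

(ii) *$\sum m^{d-1}\bar\alpha_*(m)<\infty$ and $\bar\alpha_{1,\infty}(m)=O(m^{-d}\sqrt{\log m})$;*

(iii) *$\bar\alpha_*(m)=O(m^{-\beta})$ with $d<\beta<2d$, and $\bar\alpha_{1,\infty}(m)=o(m^{-(3d-\beta)/2})$;*

(iv) *$\bar\alpha_*(m)=O(m^{-2d})$ and $\bar\alpha_{1,\infty}(m)=O(m^{-\gamma})$ with $\gamma>d/2$.*

Theorem 1 contains both parts of Theorem 1 of Jenish and Prucha (2009). Assumptions 2 and 3(a) are theirs, and (1) implies 3(b) and 3(c). Their $\varphi$-mixing conditions consist of the analogue of (1) and $\sum m^{d-1}\bar\varphi_{1,1}^{1/2}(m)<\infty$, and these imply Assumption 4.

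They also require $|D_n|\to\infty$ and $\liminf\sigma_n^2/(|D_n|M_n^2)>0$, which implies Assumption 5. The converse fails for independent signs on $\{1,\dots,n\}^d$ multiplied by $c_{i,n}=|i|^{-\nu}$, $0<\nu\le d/2$. Weight conditions like Assumption 5 were used for sequences by Peligrad and Utev (1997).

Corollary 1(i) also covers the nondegenerate case of Bolthausen's theorem, and that of Dedecker's mixing criterion when $\bar\alpha_{2,2}(m)\to0$. It does not replace Dedecker's more general projective criterion. For bounded stationary sequences with $\liminf\sigma_n^2/n>0$, Merlevède and Peligrad (2000) reach the rate $o(1/m)$. They use mixing between the whole past and the whole future, and normalize by $\sqrt{\pi/2}\,E|S_n|$.

Later work on random fields mostly uses other hypotheses. Jenish and Prucha (2012) treat near-epoch dependence. Bradley and Tone (2017) restrict maximal correlations between large sets. Liu and Austern (2022) obtain Wasserstein bounds from coefficients that compare several sites with the rest of the sample. Pan and Pan (2024) treat $\eta$-weakly dependent arrays, with a four-site exponent above $d$ and a one-site exponent above $2d$.

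The $\alpha$-mixing proof rests on a one-sided estimate. When blocks are merged into larger blocks, the sum of their truncated squares can decrease only slightly, and the losses are summable over all scales. At a fixed initial scale this sum obeys a law of large numbers by Assumption 3(b). At the final scale its mean is bounded above by the two-site condition. These two bounds agree, which yields the hypotheses of McLeish's (1974) martingale CLT.

The $\varphi$-mixing proof adds a dyadic decomposition to Bolthausen's use of Stein's method. Telescoping over distances appears in Dedecker (1998). The series in 4(c) is a spatial analogue of the conditions of McLeish (1975) and Maxwell and Woodroofe (2000); see also Peligrad and Zhang (2018).

## 4 Sharpness of the Mixing Conditions

A *sign* is a random variable uniform on $\{-1,1\}$. Pairwise independent signs with $|D_n|\to\infty$ satisfy Assumptions 2, 3(a), 4(a) and 5, with $c_{i,n}=1$ and $\sigma_n^2=|D_n|$.

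**Theorem 2.** *Let $d\ge1$ and $d/2\le\gamma\le d$. There is a strictly stationary field of pairwise independent signs on $\mathbb Z^d$ with*
$$\bar\alpha_{1,\infty}(m)=O(m^{-\gamma}),\qquad\bar\alpha_*(m)=O(m^{-(3d-2\gamma)}),$$
*such that, for $D_n=\{1,\dots,n\}^d$, no subsequence of $\sigma_n^{-1}S_n$ converges to $N(0,1)$. If $\gamma=d/2$, the field has $\bar\alpha_*\equiv0$.*

**Theorem 3.** *Let $\theta(m)>0$ be nonincreasing with $\sum m^{d/2-1}\theta(m)=\infty$. There is an array of pairwise independent signs on finite sets $D_n\subset\mathbb Z^d$, $|D_n|\to\infty$, such that $\bar\varphi_{1,\infty}(m)\le\theta(m)$ for all integers $m\ge1$, $\bar\varphi_{2,\infty}(m)\to0$, and $\sigma_n^{-1}S_n$ has a non-normal limit.*

For $\beta>0$ define
$$\gamma^*(\beta)=\begin{cases}d,&\beta\le d,\\ (3d-\beta)/2,& d<\beta<2d,\\ d/2,&\beta\ge2d.\end{cases}$$

**Corollary 2.** *Consider zero-mean arrays satisfying Assumptions 1, 2 and 5.*

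(a) *Let $\beta,\gamma>0$. Assumption 3(a) and the bounds $\bar\alpha_*(m)=O(m^{-\beta})$, $\bar\alpha_{1,\infty}(m)=O(m^{-\gamma})$ guarantee $\sigma_n^{-1}S_n\Rightarrow N(0,1)$ if and only if $\gamma>\gamma^*(\beta)$.*

(b) *Let $\theta$ be positive and nonincreasing. Assumptions 4(a), 4(b) and the bound $\bar\varphi_{1,\infty}\le\theta$ guarantee this convergence if and only if $\sum m^{d/2-1}\theta(m)<\infty$.*

For $d=\gamma=1$, a pairwise independent counterexample with the same rate is due to Bradley (1989). Building an orthonormal process from rare contributions at many scales goes back to Herrndorf (1983). Our proof of Theorem 2 carries out that idea in a Haar basis.

Assumption 3(b), which is also 4(b), cannot be omitted, as a familiar type of example shows (compare Janson, 1988). Take $n$ disjoint pairs of neighbouring sites and put $(\varepsilon_j,\eta\varepsilon_j)$ on the $j$th pair, where $\eta,\varepsilon_1,\varepsilon_2,\dots$ are independent signs. These variables are pairwise independent and $\bar\varphi_{1,\infty}(2)=0$, yet $P(S_n=0)\ge1/2$.

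## 5 Concluding Remarks

Under the maintained moment, two-site and variance conditions, Corollary 2 identifies all admissible power rates for $\alpha$-mixing. It also identifies all admissible monotone rates for $\bar\varphi_{1,\infty}$ when only $\bar\alpha_{2,2}(m)\to0$ is assumed of four sites.

We do not claim that Assumption 3(c) is necessary for rates other than powers. In particular, it does not cover every rate $o(m^{-d/2})$ when $\kappa$ is bounded. The sharpness statements concern the normalization $\sigma_n$: for $\gamma>d/2$, the example in Theorem 2 fails because variance is lost in the limit.

## Appendix A: Auxiliary Lemmas

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$.

**Lemma A.1.** *Under Assumption 1, a half-open cube of integer side $L$ contains at most $L^d$ sites, and a closed ball of radius $r$ at most $(2r+1)^d$. A shell $\{j:m\le\rho(i,j)<m+1\}$, $m\ge1$, contains at most $Cm^{d-1}$ sites.*

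*Proof.* A half-open unit cube contains at most one site. For balls and shells, compare volumes, using that the open unit cubes centred at the sites are disjoint. ∎

We shall work with bounded arrays of the following form, suppressing $n$:
$$X_i=a_i\xi_i,\qquad a_i>0,\quad\sum_{i\in D_n}a_i^2=1,\quad|\xi_i|\le1,\quad E\xi_i=0,\tag{A.1}$$
where $\xi_i$ is a function of $Z_{i,n}$. Put $a_*=\max_i a_i$, $S_U=\sum_{i\in U}X_i$ and $w(U)=\sum_{i\in U}a_i^2$. Since $2a_ia_j\le a_i^2+a_j^2$,
$$\sum_{i,j\in U,\ \rho(i,j)\le r}a_ia_j\le(2r+1)^dw(U).\tag{A.2}$$

**Lemma A.2.** *Suppose $\sum m^{d-1}\bar\alpha_{1,1}(m)<\infty$ and $\bar\alpha_{2,2}(m)\to0$.*

(i) *There are $C_0$ and $\epsilon(m)\to0$, independent of $n$ and $U$, with $ES_U^2\le C_0w(U)$ and $\sum_{\rho(i,j)\ge m}|EX_iX_j|\le\epsilon(m)$.*

(ii) *Fix $r$, and let $I_n$ be any sets of pairs $(i,j)$ with $\rho(i,j)\le r$. If $a_*\to0$, then $\mathrm{Var}\big(\sum_{I_n}X_iX_j\big)\to0$.*

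(iii) *If $U$ has diameter at most $m$, then $ES_U^4\le C\kappa(m)w(U)^2$.*

(iv) *For positive integers $q,m$, we have $\kappa(qm)\le Cq^{2d}\kappa(m)$.*

*Proof.* (i) By (2), $|EX_iX_j|\le2(a_i^2+a_j^2)\bar\alpha_{1,1}(\rho(i,j))$ for $i\ne j$. Sum over shells.

(ii) Expand the variance. By (2) and (A.2), the terms whose two pairs are at distance at least $h$ contribute at most $4(2r+1)^{2d}\bar\alpha_{2,2}(h)$. The other terms contribute at most $C(r,h)a_*^2$. Let $n\to\infty$ and then $h\to\infty$.

(iii) We have $S_U^2\le|U|w(U)\le Cm^dw(U)$, so (i) gives $ES_U^4\le Cm^dw(U)^2$.

For the other bound, write $ES_U^4$ as $3(ES_U^2)^2$ plus the sum of all fourth-order joint cumulants. A quadruple of diameter at least $3\cdot2^s$ splits into two nonempty groups at distance at least $2^s$. By (2), the cumulant of the corresponding $\xi$'s is then at most $16\bar\alpha_*(2^s)$ in absolute value. By (A.2), the products $a_ia_ja_ka_l$ over quadruples of diameter at most $r$ sum to at most $(2r+1)^{2d}w(U)^2$. Grouping the quadruples by diameter gives
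$$ES_U^4\le Cw(U)^2\Big(1+\sum_{s\ge0:\,2^s\le m}2^{2ds}\bar\alpha_*(2^s)\Big)\le Cw(U)^2\Big(1+\sum_{r\le m}r^{2d-1}\bar\alpha_*(r)\Big).$$

(iv) By monotonicity,
$$\sum_{m<r\le qm}r^{2d-1}\bar\alpha_*(r)\le(qm)^{2d}\bar\alpha_*(m)\le2dq^{2d}\sum_{r\le m}r^{2d-1}\bar\alpha_*(r).\qquad∎$$

The next lemma is the deterministic form of the one-sided estimate.

**Lemma A.3.** *Let $\Lambda\ge2$ and $\tau_1,\dots,\tau_N>0$. Put $\tau^2=\sum\tau_j^2$ and $\psi(y)=\max(-\Lambda\tau,\min(y,\Lambda\tau))$. For real $x_1,\dots,x_N$ with partial sums $y_j$, $y_0=0$,*
$$\min(y_N^2,\Lambda^4\tau^2)\ge\sum_j\min(x_j^2,\tau_j^2)+2\sum_j\psi(y_{j-1})x_j-\frac2\Lambda\Big(y_N^2+\sum_j\frac{\tau_j^2}{\tau^2}y_{j-1}^2\Big).$$

*Proof.* Let $H(y)=2\int_0^y\psi$ be Huber's function, and put $b(y,x)=H(y+x)-H(y)-2\psi(y)x$. As a function of $x$, $b$ is convex, nonnegative and zero at $0$.

If $|y|\le\Lambda\tau/2$, then $b(y,x)=x^2$ for $|x|\le\tau_j$. Convexity then gives $b(y,x)\ge\min(x^2,\tau_j^2)$ for all $x$. If $|y|>\Lambda\tau/2$, then $\tau_j^2\le4\tau_j^2y^2/(\Lambda\tau)^2$. Since $4/\Lambda^2\le2/\Lambda$, in both cases
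$$b(y,x)\ge\min(x^2,\tau_j^2)-\frac2\Lambda\frac{\tau_j^2}{\tau^2}y^2.$$
Summing at $(y_{j-1},x_j)$ gives a lower bound for $H(y_N)$.

Finally, $H(y)\le\min(y^2,2\Lambda\tau|y|)$. Treating $|y|\le\Lambda^2\tau$ and $|y|>\Lambda^2\tau$ separately, we get $H(y)\le\min(y^2,\Lambda^4\tau^2)+2y^2/\Lambda$. ∎

## Appendix B: Proof of the CLT

### B.1 Bounded arrays

**Proposition B.1.** *Let Assumption 1 and either Assumption 3 or 4 hold. For an array (A.1), put $S=S_{D_n}$. If $a_*\to0$ and $ES^2\to v$, then $S\Rightarrow N(0,v)$.*

The case $v=0$ is trivial, so let $v>0$. Lemma A.2 applies under either mixing assumption.

**Proof under Assumption 3.** Fix an integer $p\ge3/\delta$. Let $q\ge2$ be an even integer, which will tend to infinity in the last step. Constants written $C$ do not depend on $q$ or $m$.

**1. Choice of scales.** For $k\ge0$ put $\Lambda_k=2^kq$, $\Pi_0=1$ and $\Pi_{k+1}=\Lambda_k\Pi_k$. For a positive integer $m$, define side lengths, gaps and truncation factors by
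$$L_k=qm\,\Pi_k^p,\qquad g_k=L_k/\Lambda_k=2^{-k}m\,\Pi_k^p,\qquad K_k=q\,\kappa(qm)^{1/2}\,\Pi_k^2.$$
The $g_k$ are integers with $g_k\ge g_0=m$. By the definition of $\omega$,
$$\kappa(m)^{1/2}m^{d/2}\bar\alpha_{1,\infty}(g_k)\le\omega(m)(g_k/m)^{-d/2-\delta}.$$
With Lemma A.2(iv), this gives
$$\Gamma:=\sum_{k\ge0}K_{k+1}L_{k+1}^{d/2}\,\bar\alpha_{1,\infty}(g_k)\le C(q)\,\omega(m)\sum_{k\ge0}\Lambda_k^{2+pd/2}\,2^{k(d/2+\delta)}\,\Pi_k^{2-p\delta}.$$
The last series does not depend on $m$. It converges because $2-p\delta\le-1$ and $\Pi_k\ge2^{k(k+1)/2}$. By Assumption 3(c) we can therefore fix $m=m(q)$ such that
$$\Gamma\le q^{-2},\qquad\epsilon(m)\le q^{-1}.\tag{B.1}$$

**2. Nested blocks.** Let $n$ be so large that $K_0L_0^{d/2}a_*\le1/q$. Choose $k^*$, depending on $n$, with $K_{k^*}\min_ia_i>1/q$.

We use the standard device of a shifted grid. For $x\in\mathbb R^d$, the level-$k$ cubes are $x+L_kz+[0,L_k)^d$, $z\in\mathbb Z^d$. These partitions are nested. Delete the site $i$ if $(i_l-x_l)\bmod L_k\in[0,g_k)$ for some coordinate $l$ and some $k\le k^*$. When $x$ is uniform on $[0,L_{k^*})^d$, each site is deleted with probability at most $d\sum_k\Lambda_k^{-1}=2d/q$. Hence we can fix a deterministic $x$ for which the set $G$ of retained sites satisfies $w(D_n\setminus G)\le2d/q$. Then
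$$E(S-S_G)^2\le C/q.\tag{B.2}$$

A *$k$-block*, $0\le k\le k^*$, is a nonempty intersection of $G$ with a level-$k$ cube. Blocks of different levels are regarded as different objects. A $k$-block has at most $L_k^d$ sites and lies at distance at least $g_k$ from the rest of $G$. For $k<k^*$, a $k$-block $B$ is contained in a unique $(k+1)$-block $B^+$, its parent.

For a $k$-block $B$ put
$$\tau_B=K_kw(B)^{1/2},\qquad T_B=\min(S_B^2,\tau_B^2).$$
Call $B$ *light* if $\tau_B\le1/q$. All $0$-blocks are light, no $k^*$-block is light, and children of light blocks are light. Thus the family $\mathcal M$ of light blocks whose parent is not light is a partition of $G$. Define
$$V=\sum_{B\in\mathcal M}S_B^2,\qquad T=\sum_{B\in\mathcal M}T_B,$$
and let $V^0,T^0$ be the corresponding sums over the $0$-blocks.

**3. Conditional means.** For a $k$-block $B$ put $\mu_B=4\bar\alpha_{1,\infty}(g_k)\sum_{i\in B}a_i$. Applying (2) to one site at a time gives
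$$\|E[S_B\mid\mathcal G]\|_1\le\mu_B\quad\text{for every }\mathcal G\subset\mathcal F_n(G\setminus B).\tag{B.3}$$
For a $(k+1)$-block $A$, the Cauchy–Schwarz inequality gives $\tau_A\sum_{i\in A}a_i\le K_{k+1}L_{k+1}^{d/2}w(A)$. Summing over all blocks $B$ of level below $k^*$, we obtain
$$\sum_B\tau_{B^+}\mu_B\le4\Gamma\le4q^{-2}.\tag{B.4}$$
Since $\tau_{B^+}>1/q$ for $B\in\mathcal M$, it follows that
$$\sum_{B\in\mathcal M}\mu_B\le4/q.\tag{B.5}$$

**4. The one-sided estimate.** Fix an ordering of the blocks of each level. Let $A$ be a light $(k+1)$-block. Apply Lemma A.3 to its children $B_1,\dots,B_N$, in order, with $x_j=S_{B_j}$, $\tau_j=\tau_{B_j}$ and $\Lambda=\Lambda_k$. Here $\tau^2=K_k^2w(A)$, so $\Lambda_k^2\tau=\tau_A$. The lemma gives
$$T_A\ge\sum_{B^+=A}T_B+2\sum_{B^+=A}\psi_BS_B-R_A.\tag{B.6}$$
The factor $\psi_B$ is a function of the children preceding $B$, and
$$|\psi_B|\le\tau_A/\Lambda_k\le1/(q\Lambda_k).$$
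The remainder satisfies $R_A\ge0$ and $ER_A\le4C_0w(A)/\Lambda_k$, by Lemma A.2(i).

Sum (B.6) over all light blocks of positive level. The sum telescopes to
$$T\ge T^0+2\sum_kW_k-\sum_AR_A,$$
where $W_k$ is the sum of $\psi_BS_B$ over the $k$-blocks with a light parent. We have $\sum_AER_A\le8C_0/q$.

To bound $W_k$, let $\mathcal G_B$ be generated by the variables in all $k$-blocks preceding $B$. The variables $\psi_B(S_B-E[S_B|\mathcal G_B])$ are martingale differences, so their sum has $L_2$ norm at most $\sqrt{C_0}/(q\Lambda_k)$. By (B.3), $\|\psi_BE[S_B|\mathcal G_B]\|_1\le\tau_{B^+}\mu_B$. Now (B.4) gives $\sum_kE|W_k|\le C/q$, and therefore
$$E(T^0-T)_+\le C/q.\tag{B.7}$$

**5. Convergence of the sum of squares.** Put $v_G=ES_G^2$. Both $EV^0$ and $EV$ are obtained from $v_G$ by omitting covariances of certain pairs that lie in different $0$-blocks. By (B.1),
$$|EV^0-v_G|\le1/q,\qquad|EV-v_G|\le1/q.\tag{B.8}$$
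The $0$-blocks have diameter at most $qm$. Lemma A.2(ii) thus gives $E|V^0-EV^0|\le1/q$ for all $n\ge n(q)$, and Lemma A.2(iii) gives
$$E(V^0-T^0)\le\sum_{0\text{-blocks }B}\frac{ES_B^4}{\tau_B^2}\le\frac{C\kappa(qm)}{K_0^2}=\frac C{q^2}.$$
Together with (B.7) and (B.8), these bounds show that $E(v_G-T)_+\le C/q$.

Since $T\le V$, the second bound in (B.8) now yields
$$E(V-T)\le q^{-1}+E(v_G-T)_+\le C/q,$$
$$E|V-v_G|=E(V-v_G)+2E(v_G-V)_+\le C/q.\tag{B.9}$$
Every $B\in\mathcal M$ has $S_B^2\le q^{-2}+(V-T)$. Hence
$$E\max_{B\in\mathcal M}S_B^2\le C/q.\tag{B.10}$$

**6. Martingale approximation.** Choose even $q=q_n\to\infty$ so slowly that Steps 2–5 apply for all large $n$. By (B.2), $S-S_G\to0$ in $L_2$ and $v_G\to v$.

Order $\mathcal M$, and let $\Delta_B$ be $S_B$ minus its conditional mean given the variables in the preceding members of $\mathcal M$. By (B.3) and (B.5), $\sum_{\mathcal M}|S_B-\Delta_B|\to0$ in $L_1$. Combining this with (B.9) and (B.10), through the triangle inequality in $\ell^2$ and $\ell^\infty$, we get
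$$\sum_{\mathcal M}\Delta_B^2\to v,\qquad\max_{\mathcal M}|\Delta_B|\to0\quad\text{in probability}.$$
Also $E\max\Delta_B^2\le\sum ES_B^2\le C_0$. By McLeish (1974, Theorem 2.3), a martingale difference array with these three properties has row sums converging to $N(0,v)$. Hence $S\Rightarrow N(0,v)$. ∎

**Proof under Assumption 4.** Fix $\lambda\in\mathbb R$. Let $f(x)=e^{\mathrm i\lambda x}$ and $R_{i,l}=\sum_{j:\rho(i,j)\ge2^l}X_j$. By (2),
$$\big|E\,X_i\big(f(R_{i,l})-f(R_{i,l+1})\big)\big|\le2|\lambda|\,a_i\,\bar\varphi_{1,\infty}(2^l)\,\|R_{i,l}-R_{i,l+1}\|_2.$$
The Cauchy–Schwarz inequality and Lemmas A.1 and A.2(i) give $\sum_ia_i\|R_{i,l}-R_{i,l+1}\|_2\le C2^{ld/2}$. Since $R_{i,l}=0$ for large $l$ and $EX_i=0$, telescoping yields
$$\Big|\sum_iEX_if(R_{i,k})\Big|\le C|\lambda|\sum_{l\ge k}2^{ld/2}\bar\varphi_{1,\infty}(2^l).$$
By Assumption 4(c) and monotonicity, the right side tends to zero as $k\to\infty$.

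For fixed $k$ put $N_i=S-R_{i,k}$, so that $|N_i|\le C(k)a_*$. Taylor's formula and (A.2) give
$$\Big|\sum_iX_i\big(f(S)-f(R_{i,k})-N_if'(S)\big)\Big|\le\lambda^2\sum_ia_iN_i^2\le C(k)\lambda^2a_*.$$
By Lemma A.2(i) and (ii), $\limsup_n\|\sum_iX_iN_i-v\|_1\le\epsilon(2^k)$. Letting $n\to\infty$ and then $k\to\infty$, we find that $E[Sf(S)]-vEf'(S)\to0$.

As $S$ is bounded in $L_2$, it is tight and uniformly integrable. The characteristic function $\chi$ of any subsequential limit therefore satisfies $\chi'(\lambda)=-v\lambda\chi(\lambda)$, so the limit is $N(0,v)$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $a_i=c_{i,n}/s_n$ and
$$e(t)=\sup_n\mathrm{Var}\Big(\sum_ia_iY_{i,n}^{(t)}\Big).$$
We first show that $e(t)\to0$.

Under Assumption 3, use the first inequality in (3) and $2a_ia_jQ_iQ_j\le a_i^2Q_i^2+a_j^2Q_j^2$, where $Q_i=Q_{Y^{(t)}_{i,n}}$. For given $i$ and $u$, at most $(2\alpha_{\rm inv}(u)+3)^d$ sites $j$ have $\alpha(\sigma(Z_{i,n}),\sigma(Z_{j,n}))>u$. Thus
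$$e(t)\le C\sup_{n,i}\int_0^1\big(1+\alpha_{\rm inv}^d(u)\big)Q_i^2(u)\,du\to0.$$
Under Assumption 4, note that $\bar\varphi_{1,1}$ bounds the coefficient in both orders. The second inequality in (3) gives
$$e(t)\le C\Big(1+\sum_mm^{d-1}\bar\varphi_{1,1}(m)\Big)\sup_{n,i}E|Y^{(t)}_{i,n}|^2\to0.$$

Let $W_n=S_n/s_n$ and $W_n^t=W_n-\sum_ia_i(Y_{i,n}^{(t)}-EY_{i,n}^{(t)})$. Then $W_n^t/(2t)$ is the sum of an array of the form (A.1). Lemma A.2(i), with one fixed large $t$, shows that $\sigma_n\le Cs_n$. Hence $a_*=M_n/s_n\to0$ by Assumption 5.

Proposition B.1, applied along subsequences on which the variance converges, gives for each $t$
$$Ee^{\mathrm i\lambda W_n^t}-\exp\big(-\lambda^2\|W_n^t\|_2^2/2\big)\to0.$$
Each of the two terms changes by at most $|\lambda|e(t)^{1/2}$ when $W_n^t$ is replaced by $W_n$, so the same convergence holds for $W_n$. Every subsequence has a further subsequence on which $\|W_n\|_2=\sigma_n/s_n$ tends to a positive finite limit. Along it, $S_n/\sigma_n\Rightarrow N(0,1)$. ∎

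**Proof of Corollary 1.** Assumption 3(b) holds in each case, so we check 3(c).

(i) Take $\delta=d/2$. Since $\kappa(m)\le m^d$, we have $\omega(m)\le\sup_{r\ge m}r^d\bar\alpha_{1,\infty}(r)\to0$.

(ii) Take $\delta=d/4$. Then $\omega(m)^2=O(\kappa(m)m^{-d}\log m)$. Changing the order of summation shows that $\sum\kappa(m)m^{-d-1}<\infty$. Hence $\sum_{m\ge2}\omega(m)^2/(m\log m)<\infty$, which forces $\liminf\omega(m)=0$.

(iii) Take $\delta=d-\beta/2$. Then $\kappa(m)=O(m^{2\delta})$, and $\omega(m)\le C\sup_{r\ge m}r^{(3d-\beta)/2}\bar\alpha_{1,\infty}(r)\to0$.

(iv) Take $\delta=\gamma-d/2$. Then $\omega(m)=O(m^{-\delta}\sqrt{\log m})$. ∎

## Appendix C: Proofs of the Sharpness Results

Both constructions use nested grid partitions $\mathcal P_k$ of $\mathbb Z^d$ into boxes of $2^k$ sites. The partition $\mathcal P_0$ consists of singletons. We obtain $\mathcal P_k$ from $\mathcal P_{k-1}$ by joining adjacent boxes in pairs along one coordinate, taking the coordinates in cyclic order. At each step there are two pairings that produce a grid. The sides of a level-$k$ box lie between $2^{\lfloor k/d\rfloor}$ and $r_k:=2^{\lceil k/d\rceil}$, so its diameter is less than $r_k$.

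### Proof of Theorem 2

**1. Construction.** Choose the pairings by independent fair coins. Then $\mathcal P_k$ is uniform over its $2^k$ translates and determines its predecessors. The law of $\mathcal P=(\mathcal P_k)$ is therefore translation invariant.

For $A\in\mathcal P_k$, $k\ge1$, with lower and upper halves $A',A''$, put $h_A=2^{-k/2}(\mathbf 1_{A'}-\mathbf 1_{A''})$. These Haar functions are orthonormal. They form a basis of $\ell^2(\mathbb Z^d)$, because removing the first $k$ levels from a unit mass leaves a function of norm $2^{-k/2}$. In particular, $\sum_Ah_A(i)h_A(j)=\mathbf 1(i=j)$.

Let $\pi_k=\frac13\,2^{-k(2\gamma/d-1)}$. Given $\mathcal P$, we define indicators $I_A$ with $P(I_A=1\mid\mathcal P)=\pi_k$ for $A\in\mathcal P_k$.

- If $\gamma<d$, take them independent.
- If $\gamma=d$, mark the boxes independently, with probability $\pi_k/(1-\pi_k)$ at level $k$. Set $I_A=1$ when $A$ is marked and no larger box containing it is marked. The probability of no mark at level $j$ is $(1-\pi_{j-1})/(1-\pi_j)$. The product over $j>k$ equals $1-\pi_k$, so $I_A$ has the required law.

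With further independent signs $\varepsilon_A$, put
$$\zeta_A=\pi_k^{-1/2}\varepsilon_AI_A,\qquad Y_i=\sum_A\zeta_Ah_A(i).$$
The level-$k$ term of $Y_i$ is bounded by $\sqrt3\,2^{-k(1-\gamma/d)}$. When $\gamma=d$, at most one term is nonzero. So there is a constant $c\in(0,1)$ with $c|Y_i|\le1$.

Let the $U_i$ be uniform on $[-1,1]$, independent of each other and of everything above. Set $Z_i=1$ if $U_i\le cY_i$, and $Z_i=-1$ otherwise. This field is strictly stationary.

Given $\mathcal P$, the $\zeta_A$ are orthonormal, so $E[Y_iY_j|\mathcal P]=\mathbf 1(i=j)$. The conditional law of the field is also invariant under a global change of sign. Hence any three of the $Z_i$ are independent signs, both given $\mathcal P$ and unconditionally.

**2. Mixing rates.** Call a box *large* if its diameter is at least $m$, and *small* otherwise. A large box has $2^k\ge(m/2)^d$.

Fix $i$. Let $\mathcal H$ be generated by all the randomness except $U_i$ and the signs $\varepsilon_A$ of the small boxes containing $i$. Every $Z_j$ with $\rho(i,j)\ge m$ is $\mathcal H$-measurable, and
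$$E\big|E[Z_i|\mathcal H]\big|=c\,E\Big|\sum_{A\text{ large}}\zeta_Ah_A(i)\Big|\le\sum_{2^k\ge(m/2)^d}\pi_k^{1/2}2^{-k/2}=O(m^{-\gamma}).$$
Since $Z_i$ is a sign, this bounds $\bar\alpha_{1,\infty}(m)$.

The joint probabilities of four distinct signs are $\frac1{16}(1+z_1z_2z_3z_4\,\vartheta)$, where $\vartheta=EZ_{i_1}Z_{i_2}Z_{i_3}Z_{i_4}$. To bound $\bar\alpha_*(m)$, it thus suffices to bound $|\vartheta|$ when the four sites split into two nonempty groups at distance at least $m$.

If $\gamma<d$, the cumulant expansion given $\mathcal P$ yields
$$\vartheta=c^4E\sum_k\sum_{A\in\mathcal P_k}(\pi_k^{-1}-3)\prod_{s=1}^4h_A(i_s).$$
Only large boxes contribute, at most one per level. Therefore
$$|\vartheta|\le\sum_{2^k\ge(m/2)^d}\pi_k^{-1}2^{-2k}=O(m^{2\gamma-3d}).$$
If $\gamma=d/2$, then $\pi_k=1/3$ and $\vartheta=0$.

If $\gamma=d$, erase the marks of all large boxes and rebuild the field. Given $\mathcal P$, each sign changes with probability $O(m^{-d})$. No small box meets both groups, so the products over the two groups are now independent given $\mathcal P$. Each has conditional mean $O(m^{-d})$, since its conditional mean was zero before the change. Hence $\vartheta=O(m^{-d})$.

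**3. Haar coefficients of the cube.** Let $u=n^{-d/2}\mathbf 1_{D_n}$ and $b_A=\langle u,h_A\rangle$, so that $\sum_A b_A^2=1$.

The levels up to $k$ contribute at most $2dr_k/n$ to this sum. Indeed, their contribution is the squared distance from $u$ to its averages over $\mathcal P_k$, and only boxes meeting both $D_n$ and its complement count. At a level whose sides are all at least $n$, at most $2^d$ boxes meet $D_n$, and each has $b_A^2\le n^d2^{-k}$.

It follows that for each $\eta>0$ there is $J$ with the following property. For all large $n$ and all $\mathcal P$, some family $\mathcal J$ of at most $J$ boxes, all of level at least $d\log_2n-J$, satisfies
$$\sum_{A\notin\mathcal J}b_A^2\le\eta.\tag{C.1}$$

**4. Failure of the CLT.** Put $W_n=n^{-d/2}S_n$ and $F_n=n^{-d/2}\sum_{D_n}Y_i=\sum_Ab_A\zeta_A$.

Suppose $\gamma>d/2$. Then $\pi_k\to0$, so all $\zeta_A$ with $A\in\mathcal J$ vanish with probability tending to one. By (C.1), $F_n\to0$ in probability. Since $E(W_n-cF_n)^2=1-c^2$, every limit law of $W_n$ has second moment at most $1-c^2$.

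Suppose $\gamma=d/2$. Any five of the $Z_i$ are then independent, and $\zeta_A$ has sixth cumulant $-6$. For six distinct sites,
$$E\prod_{s=1}^6Z_{i_s}=-6c^6\,E\sum_A\prod_{s=1}^6h_A(i_s).$$
Tuples with a repeated site contribute to $EW_n^6$ exactly as for independent signs. The sum of $\sum_A\prod_s|h_A(i_s)|$ over such tuples in $D_n$ is at most
$$15\,n^d\sum_k\min(2^k,n^d)^4\,2^{-3k}=O(n^{2d}).$$
Consequently,
$$EW_n^6=15-6c^6E\sum_Ab_A^6+o(1).$$
By (C.1) with $\eta=1/2$ and Hölder's inequality, $\sum_Ab_A^6\ge1/(8J^2)$. So every limit law of $W_n$ has sixth moment below $15$.

In neither case is $N(0,1)$ a limit law. ∎

### Proof of Theorem 3

**1. Parameters.** Fix deterministic partitions $\mathcal P_k$, and put $\theta_k=\min(\theta(r_{k+1}),2^{-k/2})$. This sequence decreases to zero, and $\sum2^{k/2}\theta_k=\infty$ by Cauchy condensation. Writing $\theta_k=\sum_{j\ge k}(\theta_j-\theta_{j+1})$, we see that $\sum2^{k/2}(\theta_k-\theta_{k+1})=\infty$ as well.

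Let $c=2^{-23}$. For each $n$ we can therefore choose $k_n>n$ and numbers $e_k$, vanishing outside $n\le k<k_n$, with
$$0\le e_k\le c\,2^{k/2}(\theta_k-\theta_{k+1}),\qquad\sum_ke_k=c.$$

**2. Laws on boxes.** Fix $\eta\in\{-1,1\}$. For a configuration $z$ on a level-$k$ box $B$, put $x_B=2^{-k/2}\sum_{i\in B}z_i$. Let $\psi(x)=\max(-1,\min(x,1))$.

We define laws $\nu_k$ on such configurations, with expectations $E_k$. Let $\nu_0$ be uniform. On a box with halves $B,B'$, let $\nu_{k+1}$ have density
$$1+t_k\psi(x_B)\psi(x_{B'})$$
with respect to $\nu_k\otimes\nu_k$, where
$$t_k=\eta e_k/b_k^2,\qquad b_k=E_k[x\psi(x)].$$

We claim that $\nu_k$ is a probability law, invariant under a global change of sign, and that
$$E_kx^2=1+\eta\sum_{j<k}e_j\in[\tfrac12,\tfrac32],\qquad E_kx^4\le16.\tag{C.2}$$
This is true for $k=0$. Assume it for $k$. The Paley–Zygmund inequality gives $\nu_k(x^2\ge1/4)\ge2^{-8}$. Hence $b_k\ge2^{-10}$ and
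$$|t_k|\le2^{20}e_k\le1/8.\tag{C.3}$$
Since $E_k\psi(x)=0$, $\nu_{k+1}$ is a symmetric probability law with marginal $\nu_k$ on each half. Expanding powers of $(x_B+x_{B'})/\sqrt2$ gives $E_{k+1}x^2=E_kx^2+t_kb_k^2$ and
$$E_{k+1}x^4\le(\tfrac12+2|t_k|)E_kx^4+\tfrac32(E_kx^2)^2\le12+\tfrac{27}8<16.$$
This proves the claim.

Exchanges of halves at the various levels preserve $\nu_k$ and act transitively on the sites. Hence, for every function $F$,
$$E_k[z_iF(x)]=2^{-k/2}E_k[xF(x)].\tag{C.4}$$
In particular, two sites in different halves of a level-$(k+1)$ box have covariance $\eta e_k2^{-k}$.

**3. The array and its limit.** Let $D_n$ be a union of $n$ boxes of level $k_n$. Choose $\eta$ by a fair coin and, given $\eta$, fill these boxes independently with law $\nu_{k_n}$.

The conditional covariances of distinct sites are odd in $\eta$, so the signs are pairwise independent. By (C.2) and Lyapunov's CLT applied given $\eta$,
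$$|D_n|^{-1/2}S_n\Rightarrow\tfrac12N(0,1+c)+\tfrac12N(0,1-c).$$
This mixture has variance $1$ and fourth moment $3(1+c^2)$, so it is not normal.

**4. Mixing rates.** Let $B$ be the level-$k$ box containing $i$, with $k\le k_n$. Condition on $\eta$ and on all signs outside $B$. The law in $B$ then has density $F(x_B)/E_kF$ with respect to $\nu_k$, where
$$F(x)=\prod_{k\le j<k_n}\big(1+t_j\,y_j\,\psi(2^{(k-j)/2}x+y_j')\big).$$
The numbers $y_j\in[-1,1]$ and $y_j'$ are fixed by the conditioning.

By (C.3), $\sum_j|t_j|\le1/8$. Thus $7/8\le F\le2$, and the Lipschitz constant of $F$ is at most
$$2\sum_{j\ge k}|t_j|2^{(k-j)/2}\le\tfrac14\,2^{k/2}\theta_{\max(k,n)}.$$
By (C.2), (C.4) and $E_kx=0$, the conditional mean of $Z_{i,n}$ has absolute value
$$\frac{2^{-k/2}\,\big|E_k[x(F(x)-F(0))]\big|}{E_kF}\le\theta_{\max(k,n)}.\tag{C.5}$$
The conditional mean is zero for $k=k_n$, and hence also for $k>k_n$.

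Given $m$, take the largest $k$ with $r_k\le m$. All sites at distance at least $m$ from $i$ lie outside $B$. Therefore
$$\bar\varphi_{1,\infty}(m)\le\theta_k\le\theta(r_{k+1})\le\theta(m).$$

Finally, (C.5) with $k=0$ shows that in row $n$ the conditional probabilities of any one sign, given any others, are within $\theta_n$ of $1/2$. Conditioning twice, we see that row $n$ contributes at most $C\theta_n$ to $\bar\varphi_{2,\infty}(m)$. It contributes nothing once $m$ exceeds the diameter of $D_n$. Since $\theta_n\to0$, we get $\bar\varphi_{2,\infty}(m)\to0$. ∎

### Proof of Corollary 2

(a) Sufficiency follows from cases (i), (iii) and (iv) of Corollary 1. If $\gamma\le\gamma^*(\beta)$, the field of Theorem 2 with exponent $\gamma^*(\beta)$ satisfies both rate bounds and violates the CLT.

(b) Combine Theorems 1 and 3, noting that $\bar\alpha_{2,2}\le\bar\varphi_{2,\infty}$. ∎
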